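# Exactly Minimax Detection of Adaptive Attacks Against Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a finite game played repeatedly at a known correlated equilibrium whose mediator may be compromised. Once an attack starts, it must cost the victim at least $\epsilon$ per round in expectation. The victim pays $C$ for a false alarm. Kazari, Kanellopoulos and Dán solved this zero-sum game to first order as $C\to\infty$, for fixed $\epsilon$ and stationary attacks, with the defender's guarantee confined to one exponential family.

We allow all history-dependent attacks and construct an exact saddle point for every $C$. The minimax detector is a CUSUM with a state-dependent gain and a randomized alarm. We then give the value in closed form, with an additive error bounded uniformly in $C$ and $\epsilon$, provided that $\epsilon$ stays a fixed distance below the largest loss the equilibrium can produce. For $C\ge\epsilon^{-4}$ we determine, to the same accuracy, the maxmin and minmax values over all stationary attacks. In that range, adaptivity is worth as much as multiplying $C$ by $e/2$, up to a bounded error.

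## 1 Introduction

A correlated equilibrium (CE) lets players coordinate through private recommendations drawn by a mediator (Aumann 1987). Whoever controls the mediator can lower a player's utility while all players remain obedient. The victim sees only a run of poor payoffs and must decide when to stop trusting the recommendations.

Kazari, Kanellopoulos and Dán (2025), henceforth KKD, cast this decision as a zero-sum game. Their Theorem 1 identifies an exponential tilt of the CE as an asymptotically maxmin attack. Their Theorem 2 shows that a generalized CUSUM is asymptotically minmax if the adversary may use only such tilts. They note that an adversary who knows the detector might profit from other distributions. Both theorems are first-order statements for fixed $\epsilon$, and both assume that the attack never changes once it has begun. Yet an adversary who generates the signals can compute the detector's statistic and react to it.

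We solve the game without these restrictions, for $\epsilon$ in the range stated in the abstract. Our contributions are the following.

- We construct an exact saddle point against adaptive attacks for every false alarm cost. Each side tracks a single number, and both strategies come from a one-dimensional convex recursion (Theorem 1).
- We give a formula for the value and an explicit deterministic detector. Both are accurate up to a constant independent of $C$ and $\epsilon$. The formula describes the whole passage from square-root to logarithmic growth in $C$ (Theorem 2).
- For $C\ge\epsilon^{-4}$, we solve KKD's stationary game to the same accuracy over all attack distributions. This closes the gap between their two theorems and determines the gain from adaptivity (Theorem 3).

KKD build on Ritov (1990), who solved such a game for one known post-change distribution. For the delay criterion, robust detectors are known under stochastic boundedness conditions (Unnikrishnan, Veeravalli and Meyn 2011; Hou et al. 2023). Liang and Veeravalli (2021) show that the tilted CUSUM is first-order minimax for independent, non-stationary mean changes; this is the nearest precedent for the leading term in Theorem 3. Ram and Ramdas (2026) obtain sharp first-order delays for bounded means, and Tajer (2026) solves Pollak's problem exactly for two known distributions.

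Ramtin, Nain and Towsley (2025, 2026) study the damage of stationary attacks that weaken as false alarms become rarer. Santi, Chen and Gündüz (2027) prove a square-root law for covert control over a fixed horizon. Gauthier, Bach and Jordan (2026) test sequentially for departures from equilibrium. To our knowledge, none of these works determines the saddle point or the value of the adaptive game.

Several of our tools are borrowed. The promised-value recursion comes from dynamic contracting (Spear and Srivastava 1987), where a reflecting barrier and random termination appear in DeMarzo and Fishman (2007). Its duality with a recursion on beliefs is familiar from games with incomplete information (Aumann and Maschler 1995; De Meyer 1996). Our rule for starting an attack follows Ritov's.

Section 2 recalls the background and Section 3 defines the game. Section 4 presents the strategies and main results, Section 5 gives an example, and Section 6 concludes. Proofs are in the Appendix.

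## 2 Background

### 2.1 Correlated Equilibrium

In a finite strategic game, a CE is a distribution over action profiles under which no player gains by departing from her recommended action when the others obey. Let Player 1 be the victim, and let $\mathcal U\subset[0,\infty)$ be her finite set of possible utilities. The CE induces a distribution $\pi$ on $\mathcal U$. We assume that it has variance $\sigma^2>0$, so its mean $u_\pi$ is positive. It need not have full support.

### 2.2 Stopping Variables and Quickest Change Detection

A stopping rule $T\in\{1,2,\dots,\infty\}$ decides after each observation whether to raise an alarm, possibly using private coins. The CUSUM with increments $Z_t$ (Page 1954) starts at $S_0=0$, updates $S_t=(S_{t-1}+Z_t)^+$, and stops when $S_t$ reaches a threshold. With log-likelihood increments it minimizes Lorden's (1971) worst-case delay for two known distributions (Moustakides 1986).

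## 3 Problem Formulation

### 3.1 Attack and Defense Model

All players obey the mediator, and the defender observes her utilities $U_1,U_2,\dots$. Write $v(u)=u_\pi-u$ for the loss at outcome $u$, and put $V=v(U)$ and $V_t=v(U_t)$. Let $\bar v=\max_{\mathcal U}v$ and $M=\max_{\mathcal U}|v|$. For distributions $\tau$ on $\mathcal U$, define
$$m(\tau)=\mathbb E_\tau V,\qquad \mathcal D_\epsilon=\{\tau:\ m(\tau)\ge\epsilon\}.$$
Members of $\mathcal D_\epsilon$ may put mass outside the support of $\pi$.

**Standing assumption.** We fix $0<\epsilon_0<\max\{v(u):\pi(u)>0\}$ and take $\epsilon\in(0,\epsilon_0]$. The constants $K$ and $\epsilon_1$, and those hidden in $O(\cdot)$, depend only on $(\mathcal U,\pi,\epsilon_0)$. The value of $K$ may change between occurrences.

Let $\theta>0$ be the tilt with mean loss $\epsilon$, which KKD call $\theta_{\min}$. That is,
$$\psi=\log\mathbb E_\pi e^{\theta V},\qquad Z=\theta V-\psi,\qquad \tau^*=\pi e^{Z},\qquad m(\tau^*)=\epsilon .$$
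We also write
$$d=D_{KL}(\tau^*\|\pi)=\theta\epsilon-\psi,\qquad \ell=\frac{\epsilon}{2d},\qquad \xi=\frac{dC}{u_\pi}.$$

### 3.2 Attacker-Defender Game

**Defender's strategy.** The defender chooses a stopping rule $T$.

**Adversary's strategy.** An attack $\alpha$ consists of a start time $\nu\in\{1,2,\dots,\infty\}$ and distributions $\tau_t\in\mathcal D_\epsilon$ for $t\ge\nu$. The decision to start at $t$ and the choice of $\tau_t$ may depend on $U_1,\dots,U_{t-1}$ and on private coins. Given the past, $U_t\sim\pi$ if $t<\nu$, and $U_t\sim\tau_t$ otherwise. The attack is *stationary*, written $(\nu,\tau)$, if $\tau_t\equiv\tau$.

**Cost function.** The defender's expected cost is
$$J(T,\alpha)=C\,P(T<\nu)-u_\pi\,\mathbb E[T\wedge(\nu-1)]+I,\qquad I=\mathbb E\sum_{t=\nu}^{T}m(\tau_t). \tag{1}$$
We call $I$ the impact, and set $J=\infty$ if $I=\infty$. When $\mathbb ET<\infty$, Wald's identity shows that (1) is the expectation of KKD's cost function. Any attack with $\nu=1$ guarantees $J\ge0$.

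KKD's stationary game has the maxmin and minmax values
$$\underline J=\sup_{\tau\in\mathcal D_\epsilon}\sup_\nu\inf_T J(T,(\nu,\tau)),\qquad \overline J=\inf_T\sup_\nu\sup_{\tau\in\mathcal D_\epsilon}J(T,(\nu,\tau)).$$
Their analysis gives $\underline J\sim(\epsilon/d)\log C$ for fixed $\epsilon$. It gives the same for $\overline J$ only after $\mathcal D_\epsilon$ is replaced by the family of tilts.

## 4 Best Response Characterization

The optimal strategies belong to the following two classes.

**Definition 1.** Given a gain function $\lambda\ge0$ and levels $0\le h\le\bar h$, the rule $T(\lambda,h,\bar h)$ starts from $R_0=0$ and computes
$$R_t'=\big(R_{t-1}+V_t+\lambda(R_{t-1})(V_t-\epsilon)\big)^+. \tag{2}$$
It stops if $R'_t\ge\bar h$. If $h<R_t'<\bar h$, it stops with probability $(R'_t-h)/(\bar h-h)$. If it has not stopped, it sets $R_t=\min\{R_t',h\}$. The rule is deterministic when $h=\bar h$.

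**Definition 2.** A *floor attack* is given by a level $p_*\in[0,1]$ and a map $p\mapsto\tau^p\in\mathcal D_\epsilon$. It tracks $p_t=P(\nu\le t\mid U_1,\dots,U_t)$ by Bayes' rule, from $p_0=0$. If not yet active, it starts at $t+1$ with probability $(p_*-p_t)^+/(1-p_t)$. When active, it uses $\tau_{t+1}=\tau^{\max\{p_t,p_*\}}$.

The value is expressed through one function that does not depend on the game.

**Definition 3.** Let $G(r)=r^2$ for $r\le1$, and
$$G(2\log q+1/q)=4q-3-2\log q\qquad\text{for }q\ge1 .$$
Let $\Phi$ be the inverse of $G$ on $[0,\infty)$, and set $\hat J=\ell\,\Phi(2\xi)$.

### 4.1 The Defender's Strategy

The defender keeps a budget $b$, which bounds the expected further loss from an attack already under way. She continues with probability $s$ and assigns a new budget $w(u)$ to each outcome $u$. The function $W(b)$ will be her cost if the attack has not yet begun.

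For $w\in[0,C]^{\mathcal U}$ and $b\in[0,C]$, define
$$\beta(w)=\max_{\tau\in\mathcal D_\epsilon}\mathbb E_\tau[V+w(U)],\qquad \Gamma_W(w)=\max\{\beta(w),\ \mathbb E_\pi W(w(U))-u_\pi\},$$
$$(\mathcal BW)(b)=\min\big\{(1-s)C+s\,\Gamma_W(w):\ s\in[0,1],\ w\in[0,C]^{\mathcal U},\ s\beta(w)\le b\big\}. \tag{3}$$

**Proposition 1.** The iterates of $\mathcal B$, started from the constant function $C$, decrease uniformly to a continuous, convex, nonincreasing fixed point $W:[0,C]\to[0,C]$ with $W(0)=C$.

From now on $W$ is this fixed point, $\Gamma=\Gamma_W$, and $D=\min_w\Gamma(w)$.

We also define a detector that avoids the recursion. Set $\hat\lambda(R)=0$ for $R\le\ell$. For $R>\ell$, set
$$\hat\lambda(R)=\frac{\psi}{d}\Big(1-\frac1q\Big),\qquad\text{where } q>1 \text{ solves } 2\log q+\frac1q=\frac R\ell .$$
With $R'$ the update (2) of $R$ under this gain, let
$$\bar\kappa=\max\Big\{2d,\ \sup_{R\ge0}\mathbb E_\pi\big[G(R'/\ell)-G(R/\ell)\big]\Big\},\qquad \hat h=\ell\,\Phi(\bar\kappa C/u_\pi).$$

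**Proposition 2.** For every $C>0$ and every attack $\alpha$, the deterministic rule $\hat T=T(\hat\lambda,\hat h,\hat h)$ satisfies $J(\hat T,\alpha)\le\hat J+O(1)$.

Against stationary attacks the defender can do better.

**Proposition 3.** There is $\epsilon_1>0$ such that, for $\epsilon\le\epsilon_1$ and $C\ge\epsilon^{-4}$, a deterministic rule made of $|\mathcal U|+1$ CUSUMs has cost at most $\frac\epsilon d(\log\xi-1)+O(1)$ against every stationary attack.

### 4.2 Adversarial Strategy

An attack *guarantees* $A$ if $J(T,\alpha)\ge A$ for all $T$. Given $\kappa>0$, we measure a posterior $p$ by the scaled odds
$$q=\frac{\kappa\ell}{2u_\pi}\cdot\frac p{1-p}. \tag{4}$$

**Proposition 4.** There are constants $K$ and $\epsilon_1>0$ with the following properties.

(a) If $\xi\ge K/\epsilon$, a floor attack that always uses $\tau^*$ guarantees $\frac\epsilon d(\log\xi-1)-O(1)$.

(b) If $\epsilon\le\epsilon_1$ and $C\ge K$, then for some $\kappa=2d-O(\epsilon^3)$ the following floor attack guarantees $\hat J-O(1)$. Its floor is $q_*=\epsilon M/\sigma^2$, and it uses
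$$\tau(u)=\pi(u)\Big(1+\frac{\epsilon\,v(u)}{\sigma^2q}\Big)\quad\text{if }q\le1,\qquad\quad \tau=\tau^*\quad\text{if }q>1 .$$

In (b) the adversary takes $\epsilon/q$ per round while suspicion is low. It retreats to the minimum $\epsilon$ once suspicion has grown.

### 4.3 Main Results

All three theorems use the standing assumption of Section 3.1.

If $C\le\bar v$, the game is trivial. The rule $T=1$ and the attack that plays the worst outcome from the first round form a saddle point with value $\bar v$. The first theorem covers every other $C$.

**Theorem 1.** Let $C>\bar v$. There are a gain $\lambda$, a level $h\in[0,D-\bar v]$ and a floor attack $\alpha^*$ such that $T^*=T(\lambda,h,D)$ satisfies
$$J(T^*,\alpha)\ \le\ D\ \le\ J(T,\alpha^*)$$
for all adaptive attacks $\alpha$ and all randomized stopping rules $T$.

The adaptive game therefore has a value $J^*$ for every $C>0$.

**Theorem 2.** Uniformly in $C>0$ and $\epsilon\in(0,\epsilon_0]$,
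$$J^*=\frac{\epsilon}{2d}\,\Phi\Big(\frac{2dC}{u_\pi}\Big)+O(1),$$
and $\sup_\alpha J(\hat T,\alpha)\le J^*+O(1)$.

**Theorem 3.** Uniformly in $\epsilon\in(0,\epsilon_0]$ and $C\ge\epsilon^{-4}$, both $\underline J$ and $\overline J$ equal
$$\frac\epsilon d\Big(\log\frac{dC}{u_\pi}-1\Big)+O(1),$$
with or without randomized stopping. In the same range,
$$J^*=\frac\epsilon d\Big(\log\frac{dC}{u_\pi}-\log2\Big)+O(1).$$

**Remark 1.** Theorem 3 extends KKD's minmax value to all of $\mathcal D_\epsilon$ and reduces the error in both of their values from $o(\log C)$ to $O(1)$. In its range, leaving the exponential family gains a stationary adversary only a bounded amount. Adapting gains
$$J^*-\overline J=\frac{2(1-\log2)\,\sigma^2}{\epsilon}+O(1),$$
which is unbounded as $\epsilon\to0$.

**Remark 2.** The formula of Theorem 2 changes form at $2dC=u_\pi$. Below this point it reduces to $\sigma\sqrt{C/u_\pi}+O(1)$, so the obligation to take $\epsilon$ per round costs the adversary at most a constant. Above it, the growth in $C$ turns logarithmic.

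### 4.4 Implementation of the Detection Mechanism

Both $T^*$ and $\hat T$ keep only $R_t$ as their state. The parameters of $T^*$ are not in closed form; Appendix A.3 obtains them from $W$, with the gain as the multiplier of a linear program. Once its threshold is set, $\hat T$ needs at most one scalar root per round.

## 5 Toy Example

In KKD's Extended Game of Chicken, the victim receives $1$, $5$ and $6$ with probability $1/36$ each, $3$ and $9$ with probability $1/3$ each, and $7$ with probability $1/4$. Hence $u_\pi=73/12$ and $\sigma^2=1003/144$.

For large $C$, the formula changes form near $\epsilon=6.5/\sqrt C$. For smaller $\epsilon$, the leading term of the value is about $1.07\sqrt C$. For small $\epsilon$ and $C\ge\epsilon^{-4}$, the leading term of the gain from adaptivity is about $4.27/\epsilon$. These figures evaluate the formulas above and omit the bounded errors.

## 6 Conclusion

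For a known CE and a minimum expected loss per round, the attacker-defender game has an exact saddle point even when the attack reacts to the entire history. Under our standing assumption its value follows one explicit curve, up to a uniformly bounded error. For $C\ge\epsilon^{-4}$ the stationary game has a bounded duality gap, and adaptivity acts as a factor $e/2$ on the false alarm cost. We have not determined the bounded terms, or whether the stationary game has an exact saddle point.

## Appendix A: Proofs of Theorems and Propositions

### A.1 Preliminary Lemmas

The cumulant generating function of $V$ under $\pi$ is analytic and strictly convex. Expanding it at zero, and using continuity on the rest of $(0,\epsilon_0]$, gives
$$\theta=\frac{\epsilon}{\sigma^2}e^{O(\epsilon)},\qquad d=\frac{\epsilon^2}{2\sigma^2}e^{O(\epsilon)},\qquad \psi=d\,e^{O(\epsilon)},\qquad \ell=\frac{\sigma^2}{\epsilon}e^{O(\epsilon)}.$$
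Likewise $\mathrm{Var}_{\tau^*}V=\sigma^2+O(\epsilon)$ and $\zeta:=\max_{\mathcal U}|Z|=O(\epsilon)$. We use these estimates throughout.

**Lemma 1.** The function $G$ is convex and $C^3$, and $G'''(r)=\frac12e^{r/2}+O(1)$ on $\mathbb R$. If $r=2\log q+1/q$ with $q\ge1$, then
$$G'(r)=2q,\qquad G''(r)=q+\frac q{2q-1},\qquad q=e^{r/2}+O(1).$$
For $z>0$ and $0<\rho\le1$,
$$\Phi(z)\le\sqrt z,\qquad \Phi(z)-\Phi(\rho z)\le\min\{2,\Phi(z)\}\log\frac1\rho, \tag{5}$$
$$\Phi(z)=2\log\frac z4+O\Big(\frac{\log(2+z)}z\Big). \tag{6}$$

*Proof.* We have $dq/dr=q^2/(2q-1)$. This gives the stated $G'$ and $G''$, and
$$G'''=\frac{q^2}{2q-1}\Big(1-\frac1{(2q-1)^2}\Big)=\frac q2+O(1).$$
At $q=1$ these derivatives match those of $r^2$. Also $e^{r/2}=qe^{1/(2q)}=q+O(1)$. For $r\le 1$, both $G'''$ and $e^{r/2}$ are bounded.

Since $G''\ge2$, we have $G(r)\ge r^2$. At $r=\Phi(z)$ we have $z\Phi'(z)=G(r)/G'(r)$. This is at most $r$ by convexity, and at most $2$ by the explicit formulas. These facts prove (5).

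For $z\ge1$, the equation $z=4q-3-2\log q$ gives $q=z/4+O(\log(2+z))$, and (6) follows. For $z<1$, (6) is immediate. ∎

Let $\mathcal F_t$ be generated by $U_1,\dots,U_t$ and all decisions taken before $U_{t+1}$ is drawn. Then $T$ and $\nu-1$ are stopping times, and $\tau_{t+1}$ is $\mathcal F_t$-measurable. The *drift* of a process $X$ at step $t$ is $\mathbb E[X_t-X_{t-1}\mid\mathcal F_{t-1}]$.

**Lemma 2.** Let $X_t$ and $Y_t$ be functions of $U_1,\dots,U_t$.

(a) Suppose that $Y\ge0$, $Y_0=0$, and $Y_T\ge C/u_\pi$ on $\{T<\infty\}$. If $Y$ has drift at most $1$ at steps $t\le T\wedge(\nu-1)$, then $J\le I$.

(b) Suppose that $X$ stays in an interval of length $L$ up to time $T$. If $X$ has drift at least $c_t\ge0$ at steps $\nu\le t\le T$, then $\mathbb E\sum_{t=\nu}^Tc_t\le L$.

*Proof.* For (a), let $N=T\wedge(\nu-1)$. Then
$$\frac{C}{u_\pi}P(T<\nu,\ T\le n)\le\mathbb EY_{N\wedge n}\le\mathbb EN.$$
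For (b), the increments of $X$ over $\nu\le t\le T\wedge n$ sum to at most $L$, and we take expectations. In both cases let $n\to\infty$. ∎

For the adversary we use pairs $(x,y)$ of nonnegative numbers. A *move* from $(x,y)$ is a triple $(x',y',\tau)$ with $0\le x'\le x$, $x'+y'=x+y$ and $\tau\in\mathcal D_\epsilon$. After outcome $u$ it leads to the pair $(x'\pi(u),y'\tau(u))$.

A choice of moves, starting from $(1,0)$, defines an attack: start with probability $1-x'/x$, and use $\tau$ if active. By induction, the pair at a history $\mathbf u$ of length $t$ is $\big(P(\mathbf u,\nu>t),\,P(\mathbf u,\nu\le t)\big)$.

**Lemma 3.** Suppose that, at every pair reached, a real function $\Psi$ satisfies $\Psi(x,y)\le Cx$ and
$$\Psi(x,y)\le-u_\pi x'+y'm(\tau)+\sum_u\Psi\big(x'\pi(u),y'\tau(u)\big). \tag{7}$$
Then the attack guarantees $\Psi(1,0)$.

*Proof.* A bounded deterministic rule is a finite tree of histories. In (1), each leaf contributes $Cx$ and each internal node contributes $-u_\pi x'+y'm(\tau)$. Backward induction gives $J\ge\Psi(1,0)$. Averaging over the defender's coins extends this to bounded randomized rules.

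For general $T$ we may assume $I<\infty$. The bound for $T\wedge n$ and monotone convergence then give $\mathbb E[T\wedge(\nu-1)]<\infty$. Hence $P(T>n,\nu>n)\to0$, and each term of $J(T\wedge n,\alpha)$ converges to the corresponding term of $J(T,\alpha)$. ∎

**Lemma 4.** Let $F$ be convex and $C^1$ on $[0,\infty)$, and let $q_*,\kappa>0$. Let $\tilde F$ be $F$ minus its tangent at $q_*$. Suppose that for each $q\ge q_*$ there is $\tau=L\pi\in\mathcal D_\epsilon$ with
$$\mathbb E_\pi F(qL)-F(q)\le\frac{2q\,m(\tau)}{\ell}-\kappa. \tag{8}$$
Then the floor attack with these distributions, and with floor $q_*$ on the scale (4), guarantees every $A$ such that
$$A+\frac{u_\pi}\kappa\sup_{q\ge0}\Big\{\frac{2qA}\ell-\tilde F(q)\Big\}\le C. \tag{9}$$

*Proof.* Every pair reached has $x>0$ or equals $(0,0)$. Set $\Psi(0,0)=0$, and otherwise
$$\Psi(x,y)=A(x+y)-\frac{u_\pi x}\kappa\tilde F(q),\qquad q=\frac{\kappa\ell\,y}{2u_\pi x}.$$
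Condition (9) gives $\Psi\le Cx$.

The attack raises $q$ to $q'=\max\{q,q_*\}$. Since $\tilde F\ge0=\tilde F(q_*)$, we have $\Psi(x,y)\le\Psi(x',y')$. The right side of (7) minus $\Psi(x',y')$ equals
$$\frac{u_\pi x'}\kappa\Big[-\kappa+\frac{2q'm(\tau)}\ell-\mathbb E_\pi\tilde F(q'L)+\tilde F(q')\Big].$$
As $\mathbb E_\pi L=1$, we may replace $\tilde F$ by $F$ here, so the bracket is nonnegative by (8). Lemma 3 applies from the pair obtained after the first raise, where $\Psi=A$; indeed the defender cannot stop at time $0$, so at that time only (7) is needed, and it holds with $A$ on the left. ∎

### A.2 Proof of Proposition 1

Let $\mathcal W$ be the set of convex nonincreasing functions $W:[0,C]\to[0,C]$ with $W(b)\ge C(1-b/\bar v)$. Its members satisfy $W(0)=C$ and are $(C/\bar v)$-Lipschitz. In particular, the minimum in (3) is attained for them.

Let $W\in\mathcal W$. Clearly $\mathcal BW$ is nonincreasing, and $s=0$ gives $\mathcal BW\le C$. The point mass at the worst outcome lies in $\mathcal D_\epsilon$, so $\Gamma_W\ge\beta\ge\bar v$. Hence every feasible $s$ is at most $b/\bar v$, and $\mathcal BW(b)\ge C(1-b/\bar v)^+$.

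The functions $\beta$ and $\Gamma_W$ are convex. Their perspectives $s\beta(w)$ and $s\Gamma_W(w)$ are therefore jointly convex in $(s,sw)$, so $\mathcal BW$ is convex. Thus $\mathcal B$ maps $\mathcal W$ into itself.

The map $\mathcal B$ is monotone, so its iterates from $C$ decrease. They are equi-Lipschitz and hence converge uniformly in $\mathcal W$. Since $\mathcal B$ is nonexpansive in the supremum norm, the limit is a fixed point. ∎

### A.3 Proof of Theorem 1

Since $\beta(0)=\bar v$, we have
$$\bar v\le D\le\Gamma(0)=\max\{\bar v,\,C-u_\pi\}<C.$$
By (3), $W\ge D$. A minimizer of $\Gamma$ has $\beta\le D$, so $W=D$ on $[D,C]$.

**Step 1: the alarm.** For $b\ge\bar v$ let
$$H(b)=\min\{\Gamma(w):\beta(w)\le b\}.$$
The function $H$ is convex, nonincreasing, lower semicontinuous and less than $C$. It equals $D$ for $b\ge D$. So $(C-H(b))/b$ has a maximizer $b_0\in[\bar v,D]$. This ratio is quasi-concave, hence nonincreasing beyond $b_0$.

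Equation (3) reads
$$C-W(b)=\max_{b'\ge\bar v}\ \min\{1,b/b'\}\,\big(C-H(b')\big).$$
By the properties just listed, $b'=\max\{b,b_0\}$ attains the maximum. Therefore
$$W(b)=\begin{cases}(1-b/b_0)\,C+(b/b_0)\,H(b_0),& b\le b_0,\\ H(b),& b\ge b_0.\end{cases} \tag{10}$$

**Step 2: the gain.** For $b\in[b_0,D]$, take $w$ attaining $H(b)$. Linear programming duality gives
$$\beta(w)=\min_{\lambda\ge0}\max_u\{v(u)+w(u)+\lambda(v(u)-\epsilon)\}.$$
Let $\lambda_b$ be a minimizer, and put
$$w_b(u)=\min\{D,\ b-v(u)-\lambda_b(v(u)-\epsilon)\}.$$
Then $w_b\ge\min\{D,w\}\ge0$, so $W(w_b(u))\le W(w(u))$ for all $u$. Using also $m(\tau)\ge\epsilon$ on $\mathcal D_\epsilon$, we obtain
$$\beta(w_b)\le b\le H(b),\qquad \mathbb E_\pi W(w_b(U))-u_\pi\le H(b). \tag{11}$$

Define $T^*$ by $h=D-b_0$ and $\lambda(R)=\lambda_{D-R}$ for $R\in[0,h]$. In terms of $B_t=D-R_t$, the rule moves from $b$ to $w_b(U_t)$. If this value is below $b_0$, the rule survives with probability $w_b(U_t)/b_0$ and resets the budget to $b_0$.

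**Step 3: the defender's guarantee.** Charge $-u_\pi$ for each step before the attack, $m(\tau_t)$ for each attacked step, and $C$ for a false alarm. Define a potential at time $t$ as follows:

- it is $0$ if $T\le t$;
- it is $B_t$ if $\nu\le t<T$;
- it is $H(B_t)$ if $t<\min\{T,\nu\}$.

The potential starts at $H(D)=D$. Suppose that $T>t$ and $B_t=b$, and consider the conditional mean, given $\mathcal F_t$, of the next charge plus the next potential.

If $\nu\le t+1$, this mean is $\mathbb E_{\tau_{t+1}}[V+w_b(U)]$, because the random alarm preserves the expected budget. By (11) it is at most $b$, and $b\le H(b)$. If $\nu>t+1$, it is $\mathbb E_\pi W(w_b(U))-u_\pi$ by (10). By (11) this is at most $H(b)$.

In both cases the mean is at most the current potential. Potentials are nonnegative, so the expected total charge up to any time $n$ is at most $D$. The first case alone shows that $I\le D<\infty$. Monotone convergence in each term of (1) now gives $J(T^*,\alpha)\le D$.

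**Step 4: the adversary's guarantee.** Let
$$\Psi(x,y)=\min_{b\in[0,C]}\{xW(b)+yb\}.$$
This function is continuous, concave and positively homogeneous. It satisfies $\Psi(x,y)\le Cx$ and $\Psi(1,0)=D$.

For every $w$ we have $\Psi(x,y)\le x\Gamma(w)+y\beta(w)$. If $\beta(w)\le C$, this follows by taking $b=\beta(w)$ and $s=1$ in (3). Otherwise the right side is at least $Cx$. Moreover,
$$x\Gamma(w)+y\beta(w)=\max_{x',z}\Big\{x'\big(\mathbb E_\pi W(w(U))-u_\pi\big)+\sum_uz(u)\big(v(u)+w(u)\big)\Big\},$$
where $(x',z)$ ranges over the polytope $0\le x'\le x$, $z\in(x+y-x')\mathcal D_\epsilon$.

The expression in braces is continuous, convex in $w$ and linear in $(x',z)$, and both domains are compact and convex. The minimax theorem (Sion 1958) therefore lets us exchange $\min_w$ with the maximum. The inner minimum separates over the coordinates $w(u)$. Writing $z=y'\tau$, it equals the right side of (7). So a maximizing move satisfies (7), and Lemma 3 shows that the resulting attack guarantees $D$.

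To identify this attack, normalize $x+y=1$. Let $\varphi(y')$ be the maximum over $\tau$ of the right side of (7), with $x'=1-y'$. This function is continuous on $[0,1]$. It is concave because the right side of (7) is jointly concave in $(y',z)$. If $p_*$ maximizes $\varphi$ on $[0,1]$, then $\max\{y,p_*\}$ maximizes it on $[y,1]$. The maximizing moves can thus be chosen to form a floor attack. ∎

### A.4 Proof of Proposition 2

The gain $\hat\lambda$ lies in $[0,\psi/d]$, so $R'_t\le\hat h+O(1)$ up to the alarm. At an attacked step the statistic has drift at least
$$m(\tau_t)+\hat\lambda\,(m(\tau_t)-\epsilon)\ge m(\tau_t).$$
Lemma 2(b) gives $I\le\hat h+O(1)$. Lemma 2(a), with $Y_0=0$ and $Y_t=G(R'_t/\ell)/\bar\kappa$, gives $J\le I$.

It remains to prove that $\bar\kappa\le2d+O(\epsilon^3)$. Then (5) yields
$$\hat h\le\hat J+2\ell\log\frac{\bar\kappa}{2d}=\hat J+O(1).$$

Put $r=R/\ell$, $\lambda=\hat\lambda(R)$ and $\Delta=(V+\lambda(V-\epsilon))/\ell$. Then $|\Delta|=O(\epsilon)$. Since $G(x^+)\le G(x)$, it suffices to show that, uniformly in $r\ge0$,
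$$\mathbb E_\pi G(r+\Delta)-G(r)=2d+O(\epsilon^3). \tag{12}$$

If $r\le1$, then $\mathbb E_\pi\Delta=0$ and $\mathbb E_\pi\Delta^2=\sigma^2/\ell^2=2d+O(\epsilon^3)$. Taylor's theorem gives (12).

Now let $r=2\log q+1/q$ with $q>1$. The derivatives of $G$ grow with $q$, so we remove the exponential part before expanding. Define
$$\chi(\delta)=G(r+\delta)-G(r)-4q(e^{\delta/2}-1).$$
By Lemma 1, $\chi(0)=\chi'(0)=0$ and $\chi''(0)=q/(2q-1)$. Also $\chi'''(\delta)=O(1)$ for bounded $\delta$, uniformly in $q$. Hence
$$\mathbb E_\pi G(r+\Delta)-G(r)=4q\big(\mathbb E_\pi e^{\Delta/2}-1\big)+\frac{q}{2(2q-1)}\mathbb E_\pi\Delta^2+O(\epsilon^3). \tag{13}$$

From $\theta\epsilon=d+\psi$ we get the identity
$$\Delta/2=Z-s(V-\epsilon),\qquad s=\frac{\psi}{\epsilon q}=O(\epsilon/q).$$
Under $\tau^*$ the variable $V-\epsilon$ has mean zero. Therefore
$$\mathbb E_\pi e^{\Delta/2}=\mathbb E_{\tau^*}e^{-s(V-\epsilon)}=1+\frac{s^2}2\big(\sigma^2+O(\epsilon)\big)=1+\frac d{4q^2}+O\Big(\frac{\epsilon^3}{q^2}\Big).$$
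Next, $1+\lambda=2-1/q+O(\epsilon)$, so
$$\mathbb E_\pi\Delta^2=\frac{(1+\lambda)^2\sigma^2+\lambda^2\epsilon^2}{\ell^2}=2d\Big(2-\frac1q\Big)^2+O(\epsilon^3).$$
The right side of (13) is thus $d/q+d(2-1/q)+O(\epsilon^3)$. This proves (12). ∎

### A.5 Proof of Proposition 3

Throughout, $\epsilon_1$ is taken sufficiently small. Put $\gamma=(1+\epsilon)C/u_\pi$ and $\eta=16|\mathcal U|Md/\epsilon=O(\epsilon)$. The rule stops when any of the following CUSUMs reaches its threshold.

- The statistic $S_t$ has increments $Z_t=\theta V_t-\psi$. Its threshold $h_1>0$ solves $e^{h_1}-h_1-1=\psi\gamma$.
- For each $u\in\mathcal U$, the statistic $S^u_t$ has increments $Z^u_t=\eta(\mathbb I\{U_t=u\}-\pi(u))-\eta^2/8$. Its threshold is $h_2=\log(1+|\mathcal U|\gamma/\epsilon)$.

Since $C\ge\epsilon^{-4}$, we have $1/\xi=O(\epsilon^2)$, and so $h_1=\log\xi+O(\epsilon)$. Also $h_1\ge\frac12\log C-O(1)$ and $h_2\le\frac54\log C+O(1)$. Hence
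$$h_2+\eta\le4(h_1-1),\qquad h_1\ge2+d/\psi .$$
The test functions used for $S_t$ below come from the classical CUSUM approximations (Siegmund 1985).

**False alarms.** Let $g(x)=e^x-x-1$. Then $g(x^+)\le g(x)$ and $\mathbb E_\pi g(x+Z)=g(x)+\psi$. Hoeffding's lemma gives $\mathbb E_\pi e^{Z^u}\le1$, and we have $e^{x^+}\le1+e^x$. So the process
$$Y_t=\frac1{1+\epsilon}\Big[\frac{g(S_t)}\psi+\frac\epsilon{|\mathcal U|}\sum_u\big(e^{S_t^u}-1\big)\Big]$$
satisfies Lemma 2(a), and $J\le I$.

It remains to show that $I\le\frac\epsilon d(h_1-1)+O(1)$. Fix the attack distribution $\tau$, and let $\delta=\max_u(\tau(u)-\pi(u))$. Then $\|\tau-\pi\|_1\le2|\mathcal U|\delta$ and $m(\tau)\le2|\mathcal U|M\delta$.

**Case $\delta\ge\eta$.** For a maximizing $u$, the statistic $S^u$ has drift at least $\eta\delta/2$ under attack. Lemma 2(b) gives
$$I\le2|\mathcal U|M\delta\cdot\frac{h_2+\eta}{\eta\delta/2}\le\frac\epsilon d(h_1-1).$$

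**Case $\delta<\eta$.** Let $\mu=\mathbb E_\tau Z=\theta m(\tau)-\psi$. Since $\|\tau-\pi\|_1=O(\epsilon)$, we have $1\le\mu/d=O(1)$ and $\mathbb E_\tau Z^2=2d+O(\epsilon^3)$. Uniformly for $1\le a\le\mu/d+1$,
$$\mathbb E_\tau e^{-aZ}=1+a(ad-\mu)+O(\epsilon^3).$$
Thus $a=\mu/d+K\epsilon$ satisfies $\mathbb E_\tau e^{-aZ}\ge1$, for $K$ large and $\epsilon_1\le1/K$.

The function $f(x)=x+a^{-1}e^{-a(x+\zeta)}$ is nondecreasing on $[-\zeta,\infty)$. So $f(S_t)\ge f(S_{t-1}+Z_t)$, and $f(S_t)$ has drift at least $\mu$ under attack. Up to the alarm it stays in an interval of length
$$f(h_1+\zeta)-f(0)\le h_1-\frac1a+2\zeta+e^{-h_1}=h_1-\frac d\mu+O(\epsilon).$$

Put $\rho=d/\mu\in(0,1]$. Since $m(\tau)=(\mu+\psi)/\theta$ and $\theta\epsilon=d+\psi$, Lemma 2(b) gives
$$I\le\frac\epsilon d\cdot\frac{d+\psi\rho}{d+\psi}\,\big(h_1-\rho+O(\epsilon)\big).$$
The derivative of $(d+\psi\rho)(h_1-\rho)$ in $\rho$ is $\psi(h_1-2\rho)-d\ge0$. So this product is largest at $\rho=1$, and $I\le\frac\epsilon d(h_1-1)+O(1)$. ∎

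### A.6 Proof of Proposition 4

For $q>0$ let $k(q)=(4q+2)\log q-4q+5$. Then
$$k'(q)=4\log q+\frac2q,\qquad k''(q)=2-2\Big(1-\frac1q\Big)^2.$$
So $k$ is convex on $[\frac12,\infty)$. It agrees with $q^2$ to second order at $q=1$, and $k(q)\le q^2$. Since $\mathbb E_\pi[Ze^Z]=d$ and $\mathbb E_\pi Z=-\psi$,
$$\mathbb E_\pi k(qe^Z)-k(q)=4qd-2\psi=\frac{2q\,m(\tau^*)}\ell-2\psi. \tag{14}$$

**Part (a).** Let $F=k$ on $[\frac12,\infty)$, continued to $[0,\frac12]$ by its tangent at $\frac12$. Take $q_*=e^\zeta/2$ and $\kappa=2\psi$. For $q\ge q_*$ we have $qe^Z\ge\frac12$, so (14) gives (8) with $\tau=\tau^*$.

We have $F'(q_*)=4-4\log2+O(\epsilon)$, and $F(q)\ge4q\log q-4q-O(1)$ for all $q\ge0$. Since $\sup_q\{cq-4q\log q+4q\}=4e^{c/4}$,
$$\sup_{q\ge0}\Big\{\frac{2qA}\ell-\tilde F(q)\Big\}\le2e^{dA/\epsilon+1+O(\epsilon)}+O(1).$$
Multiplying (9) by $d/u_\pi$, we see that for some constant $K_1>0$ it suffices to have
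$$\frac{dA}{u_\pi}+e^{dA/\epsilon+1+K_1\epsilon}+K_1\le\xi .$$
Take $A=\frac\epsilon d\big(\log\xi-1-(K_1+1)\epsilon\big)$. The left side is then at most $\epsilon u_\pi^{-1}\log\xi+e^{-\epsilon}\xi+K_1$. This is at most $\xi$ when $\xi\ge K/\epsilon$ with $K$ large. As $\epsilon^2/d=O(1)$, part (a) follows.

**Part (b).** Let $F(q)=q^2$ on $[0,1]$ and $F=k$ on $[1,\infty)$. This function is convex and $C^1$, with $F(q)\le q^2$. Solving $F'(q)=2r$ shows that
$$\sup_{q\ge0}\{2qr-F(q)\}=G(r)\qquad\text{for }r\ge0. \tag{15}$$
Take $\epsilon_1$ small enough that $q_*=\epsilon M/\sigma^2\le1$.

For $q_*\le q\le1$, the density $L=1+\epsilon V/(\sigma^2q)$ is nonnegative. It gives $m(\tau)=\epsilon/q\ge\epsilon$ and $2q\,m(\tau)/\ell=4d$. Moreover,
$$\mathbb E_\pi F(qL)-F(q)\le q^2\,\mathbb E_\pi(L-1)^2=\frac{\epsilon^2}{\sigma^2}=2d+O(\epsilon^3).$$

For $q>1$ we use $L=e^Z$. Here $F(qL)$ differs from $k(qL)$ only if $e^{-\zeta}<qL<1$, and then by $O(\epsilon^3)$. So (14) holds for $F$ up to $O(\epsilon^3)$.

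In both ranges, (8) holds with $\kappa=2d(1-K\epsilon)$. For small $\epsilon_1$ this lies in $[d,2d]$.

By (5), $\hat J\le\ell\sqrt{2\xi}=O(\sqrt C)$. So $\hat J\le C/2$ once $C$ exceeds a constant. Set
$$A=\ell\,\Phi\Big(\frac{\kappa(C-\hat J)}{u_\pi}\Big)-\ell q_*\ \le\ \hat J .$$
Since $\tilde F(q)=F(q)-2q_*q+q_*^2$, equation (15) bounds the supremum in (9) by
$$G(A/\ell+q_*)=\kappa(C-\hat J)/u_\pi.$$
Hence (9) holds. Finally, (5) gives
$$\hat J-A\le\ell q_*+2\ell\log\frac{2d}\kappa+\hat J\log\frac{C}{C-\hat J}\le O(1)+\frac{2\hat J^2}C=O(1).\qquad∎$$

### A.7 Proof of Theorem 2

Proposition 2 gives $J^*\le\sup_\alpha J(\hat T,\alpha)\le\hat J+O(1)$. For the lower bound we distinguish three cases.

- If $\epsilon\le\epsilon_1$ and $C\ge K$, apply Proposition 4(b).
- If $\epsilon>\epsilon_1$ and $\xi\ge K/\epsilon$, then $\epsilon/d=O(1)$. By (6), $\hat J=\frac\epsilon d\log\xi+O(1)$, and Proposition 4(a) applies.
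- In the remaining cases $C=O(1)$. Then $\hat J=O(\sqrt C)=O(1)$, and $J^*\ge0$ suffices. ∎

### A.8 Proof of Theorem 3

For $C\ge\epsilon^{-4}$ we have $1/\xi=O(\epsilon^2)$. Theorem 2 and (6) then give $J^*=\frac\epsilon d\log(\xi/2)+O(1)$.

Write $J_0=\frac\epsilon d(\log\xi-1)$. For $\epsilon\le\epsilon_1$, Proposition 3 gives $\overline J\le J_0+O(1)$. For $\epsilon>\epsilon_1$ we have $\epsilon/d=O(1)$, and Proposition 2 gives the same bound. Both detectors are deterministic.

If $\xi\ge K/\epsilon$, Proposition 4(a) gives $\underline J\ge J_0-O(1)$, also against randomized rules. If $\xi<K/\epsilon$, then $1/\xi=O(\epsilon^2)$ forces both $1/\epsilon$ and $\xi$ to be bounded. In that case $J_0\le O(1)$, while $\underline J\ge0$.

Since $\underline J\le\overline J$, both values equal $J_0+O(1)$. ∎
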